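\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\dd}{\,\mathrm{d}}

\title{Universal approximation by aggregated softmax gates \\
via the law of large numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Okazaki and Yano (2026) proved that sums of linear softmax gates approximate,
in $L^q$, every continuous map from a compact set into the open probability
simplex. Their proof approximates the target by a step function on Voronoi
cells and then analyzes a low-temperature limit. In this paper, we prove the
theorem from one identity and the law of large numbers. The distribution of the
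head counts of $d$ coins with log-odds $z_1,\ldots,z_d$ is a softmax gate in
$z$. Hence, if we estimate $z$ from the counts and plug the estimate into the
target, the expected value is exactly an aggregated softmax gate. It converges
to the target because the estimate is consistent, as in Bernstein's proof of the
Weierstrass theorem. The argument needs no partition, no temperature, and no
quoted approximation theorem. It also gives uniform convergence with integer
slopes.
\end{abstract}

\section{Introduction}

Consider a regression model whose latent coefficient, for a unit with covariate
$z\in\mathbb{R}^d$, is drawn from the prior
\begin{equation}
  \label{eq:prior}
  G^{\ast}(\cdot|z)=\sum_{c=1}^{C}\pi^{\ast}_c(z)\,\delta_{\beta_c},
\end{equation}
where the probability vector $\pi^{\ast}(z)$ is continuous in $z$.
\citet{OY2026} estimate covariate-dependent priors by a Mixture of Experts (MoE)
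with linear softmax gates, and then add up the gates of experts with similar
coefficients. Their universal approximation theorem
\citep[Theorem~2]{OY2026} supports this procedure: although each gate has a
linear score, the sums can approximate the weights $\pi^{\ast}$ in
\eqref{eq:prior} to any accuracy.

The original proof is geometric. It covers the covariate space by a net and
shows that, at a low temperature, the gates are nearly constant inside each
Voronoi cell. This requires a lower bound on the gap between scores away from
the cell boundaries, a bound on the volume near those boundaries, and four small
parameters chosen one after another.

In this paper, we use different gates, for which none of these steps arises. We
regard $z$ as the unknown log-odds of $d$ coins, toss each coin $N$ times, and
form an estimate $\hat z$. The binomial distribution is an exponential family
with finite support, and so
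\[
  z\longmapsto\mathbb{E}_z\bigl[\pi^{\ast}(\hat z)\bigr]
\]
is exactly an aggregated softmax gate for every $N$. The law of large numbers
makes it converge to $\pi^{\ast}$.

\subsection{Literature review and contributions}

Three lines of earlier work bear on the theorem and on our proof.

\emph{Localized gates.} \citet{JT1999} approximated the indicators of cubes by
softmax gates, and \citet{NNCM2021} used this to approximate conditional
densities in $L^q$. The gates in the proof of \citet{OY2026} are normalized
Gaussian kernels, whose approximation power was studied by \citet{Benaim1994}.
On a regular grid, the same gates appear in \citet[equation~(4.2)]{Norets2010}.
His results concern conditional densities, but his argument adapts to gates,
also in the uniform norm, and it is the simplest earlier route that we know. It
chooses a mesh, completes a square to turn linear scores into distances, and
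bounds the total weight of the distant grid points under a condition that ties
the temperature to the mesh. Our construction has the single parameter $N$, so
there are no scales to balance. The only quantity we have to bound is a binomial
variance.

\emph{Abstract density theorems.} \citet{NLM2016} showed by the
Stone--Weierstrass theorem that linear combinations of softmax gates are dense
in the continuous functions. Their coefficients are arbitrary real numbers,
whereas aggregation allows only sums of gates. The sign constraint is respected
by density theorems for ratios of polynomials with nonnegative coefficients; see
\citet{Borwein1980} for one variable and \citet[Theorem~1.14]{Minguzzi2025} for
several. One can deduce the theorem from the latter by using the variables
$e^{z_r}$ and clearing denominators, but the work then lies in the quoted
result. We use no theorem of this kind.

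\emph{Probabilistic approximation.} Approximating a function by its expected
value at an empirical frequency is the idea of \citet{Bernstein1912}; see also
\citet[Section~VII.1]{Feller1971}. Our convergence step is his argument, with a
nearest-point estimate to handle an arbitrary compact domain. Coin tosses are
used to generate labels with prescribed probabilities in the Bernoulli factory
of \citet{KO1994}, and the link between Bernstein bases and log-linear models is
known in geometric modeling \citep{GS2010}. Our contribution is the observation
that Bernstein's construction, read in log-odds, meets all the constraints of an
aggregated softmax gate and therefore proves the theorem directly.

\subsection{Organization}

Section~\ref{sec:gates} defines the gates and Section~\ref{sec:theory} states
the results. Section~\ref{sec:discussion} comments on the size of the
construction. Appendix~\ref{app:proofs} contains the proofs.

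\section{Softmax gates from coin tosses}
\label{sec:gates}

\subsection{Aggregated softmax gates}

We keep the notation of \citet{OY2026}, and write $\Delta^{J-1}$ for the set of
probability vectors in $\mathbb{R}^J$.

\begin{definition}[Aggregated softmax gate]
Weights $\alpha\in\Delta^{J-1}$, slopes
$\gamma_1,\ldots,\gamma_J\in\mathbb{R}^d$, and pairwise disjoint sets
$\mathcal{S}_1,\ldots,\mathcal{S}_C\subset\{1,\ldots,J\}$ determine the
\emph{softmax gates} $g_j$ and the \emph{aggregated softmax gate}
$g^{\dagger}=(g^{\dagger}_1,\ldots,g^{\dagger}_C)^{\top}$ by
\begin{equation}
  \label{eq:gate}
  g_j(z;\alpha,\gamma):=
  \frac{\alpha_je^{\gamma_j^{\top}z}}
       {\sum_{j'=1}^{J}\alpha_{j'}e^{\gamma_{j'}^{\top}z}},
  \qquad
  g^{\dagger}_c(z;\alpha,\gamma):=\sum_{j\in\mathcal{S}_c}g_j(z;\alpha,\gamma).
\end{equation}
\end{definition}

\subsection{The binomial gate}

Fix a nonempty compact set $\mathcal{Z}\subset\mathbb{R}^d$ and a continuous
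target $\pi^{\ast}:\mathcal{Z}\to\Delta^{C-1}$. Let
$m:\mathbb{R}^d\to(0,1)^d$ be the logistic map, with coordinates
$m_r(z):=e^{z_r}/(1+e^{z_r})$. Both $m$ and its inverse are continuous.

Toss $d$ coins $N$ times each, all independently, where the $r$-th coin shows
heads with probability $m_r(z)$. The vector $K$ of head counts takes values in
$\mathcal{K}:=\{0,\ldots,N\}^d$ with probabilities
\begin{equation}
  \label{eq:binomial}
  p_z(k)=\prod_{r=1}^{d}\binom{N}{k_r}\frac{e^{k_rz_r}}{(1+e^{z_r})^{N}}.
\end{equation}
We write $\mathbb{E}_z$ for the expectation under $p_z$. On observing $K=k$, we
estimate $z$ by a point of $\mathcal{Z}$ that best matches the frequencies:
\begin{equation}
  \label{eq:estimator}
  \hat z_k\in\argmin_{\zeta\in\mathcal{Z}}\|m(\zeta)-k/N\|_2 .
\end{equation}
Such a point exists by compactness, and we fix one for each $k$.

\begin{definition}[Binomial gate]
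\label{def:binomial_gate}
Put $L:=(N+1)^d$ and label $J=LC$ gates by the pairs
$(k,c)\in\mathcal{K}\times\{1,\ldots,C\}$. The \emph{binomial gate}
$g^{\dagger,N}$ is the aggregated softmax gate with
\begin{equation}
  \label{eq:parameters}
  \alpha_{k,c}:=p_0(k)\,\pi^{\ast}_c(\hat z_k),\qquad
  \gamma_{k,c}:=k,\qquad
  \mathcal{S}_c:=\mathcal{K}\times\{c\},
\end{equation}
where $p_0$ is \eqref{eq:binomial} at $z=0$. Summing over $c$ and then over $k$
shows that $\alpha\in\Delta^{J-1}$.
\end{definition}

\section{Theoretical results}
\label{sec:theory}

Our first statement is Theorem~2 of \citet{OY2026}, except that the target may
also take values on the boundary of the simplex.

\begin{theorem}[Universal approximation]
\label{thm:uat}
Let $C\geq2$, let $\mathcal{Z}\subset\mathbb{R}^d$ be compact, and let
$\pi^{\ast}:\mathcal{Z}\to\Delta^{C-1}$ be continuous. Given $q\in[1,\infty)$
and $\epsilon>0$, one can find a positive integer $L$ and an aggregated softmax
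gate \eqref{eq:gate} with $J=LC$ for which
\[
  \left(\int_{\mathcal{Z}}
  \|g^{\dagger}(z;\alpha,\gamma)-\pi^{\ast}(z)\|_{\infty}^{q}\dd z
  \right)^{1/q}<\epsilon .
\]
\end{theorem}

Appendix~\ref{app:proofs} shows that the binomial gate has this property for all
large $N$. The additional features of the original construction are retained.
The sets $\mathcal{S}_c$ partition the indices, and the weights are positive
when $\pi^{\ast}$ takes values in the open simplex. Moreover, the gates form $L$
groups of $C$ gates with a common slope, which is the fused slope condition of
\citet[Condition~1]{OY2026}.

The same gates converge uniformly. To state a bound, let
\[
  \omega(\delta):=\sup\bigl\{\|\pi^{\ast}(z')-\pi^{\ast}(z)\|_{\infty}:
  z,z'\in\mathcal{Z},\ \|m(z')-m(z)\|_2\leq\delta\bigr\}.
\]

\begin{proposition}[Uniform convergence of the binomial gate]
\label{prop:uniform}
In the setting of Definition~\ref{def:binomial_gate}, for all $N\geq1$ and
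$\delta>0$,
\[
  \sup_{z\in\mathcal{Z}}\|g^{\dagger,N}(z)-\pi^{\ast}(z)\|_{\infty}
  \leq\omega(\delta)+\frac{d}{N\delta^2}.
\]
In particular, the left-hand side tends to zero as $N\to\infty$.
\end{proposition}

This is also proved in Appendix~\ref{app:proofs}; it is not needed for
Theorem~\ref{thm:uat}. It remains informative when $\mathcal{Z}$ has Lebesgue
measure zero, as happens when one of the covariates is binary.

\section{Discussion}
\label{sec:discussion}

We have derived the universal approximation theorem for aggregated softmax gates
from the consistency of an estimator in a binomial model. The slopes can be
taken in $\{0,\ldots,N\}^d$, and for a given $N$ the target enters only through
the weights. Thus a grid of slopes with unit spacing, such as the one in the
simulations of \citet{OY2026}, reaches any accuracy once its range is large
enough, without being refined.

The construction does not minimize the number of gates. For a Lipschitz target,
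the variance bound \eqref{eq:variance} below gives an error of order $N^{-1/2}$,
and so accuracy $\epsilon$ with $L$ of order $\epsilon^{-2d}$. Localized gates
need only a net with about $\epsilon^{-d}$ points, and remain the better tool
when rates are the aim.

\appendix

\section{Proofs}
\label{app:proofs}

\paragraph{Proof of Theorem \ref{thm:uat}}

\begin{proof}
The claim is trivial for empty $\mathcal{Z}$. Otherwise, take the binomial gate
\eqref{eq:parameters} and fix $z\in\mathcal{Z}$. We first write the gate as an
expectation and then let $N\to\infty$.

\medskip
\noindent\textbf{Step 1.}
By \eqref{eq:binomial}, $p_0(k)e^{k^{\top}z}$ equals $p_z(k)$ up to a positive
factor that does not depend on $k$. Hence the numbers
$\alpha_{k,c}e^{k^{\top}z}$ are proportional to
$p_z(k)\pi^{\ast}_c(\hat z_k)$. The latter sum to one over $(k,c)$, so they are
the gates $g_{k,c}(z;\alpha,\gamma)$ themselves. Summing over $k$ gives
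\begin{equation}
  \label{eq:identity}
  g^{\dagger,N}(z)=\sum_{k\in\mathcal{K}}p_z(k)\,\pi^{\ast}(\hat z_k)
  =\mathbb{E}_z\bigl[\pi^{\ast}(\hat z_K)\bigr].
\end{equation}

\noindent\textbf{Step 2.}
Since $z$ is a candidate in \eqref{eq:estimator}, the point $m(\hat z_K)$ is at
least as close to $K/N$ as $m(z)$ is. The triangle inequality and the binomial
variance therefore give
\begin{equation}
  \label{eq:variance}
  \mathbb{E}_z\|m(\hat z_K)-m(z)\|_2^2
  \leq4\,\mathbb{E}_z\|K/N-m(z)\|_2^2
  =\frac{4}{N}\sum_{r=1}^{d}m_r(z)\{1-m_r(z)\}
  \leq\frac{d}{N}.
\end{equation}
Thus $m(\hat z_K)\to m(z)$ in probability. By the continuity of $m^{-1}$ and
$\pi^{\ast}$, also $\pi^{\ast}(\hat z_K)\to\pi^{\ast}(z)$ in probability. These
vectors are bounded, so \eqref{eq:identity} yields
$g^{\dagger,N}(z)\to\pi^{\ast}(z)$. This holds for every $z\in\mathcal{Z}$, the
error $\|g^{\dagger,N}(z)-\pi^{\ast}(z)\|_{\infty}$ is at most one, and
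$\mathcal{Z}$ has finite measure. By bounded convergence, the integral of the
$q$-th power of the error tends to zero.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:uniform}}

\begin{proof}
For all $z,z'\in\mathcal{Z}$,
\[
  \|\pi^{\ast}(z')-\pi^{\ast}(z)\|_{\infty}
  \leq\omega(\delta)+\delta^{-2}\|m(z')-m(z)\|_2^2 .
\]
Indeed, the first term suffices when $\|m(z')-m(z)\|_2\leq\delta$, and the
second exceeds one otherwise. Put $z'=\hat z_K$ and take expectations. Then
\eqref{eq:identity} and \eqref{eq:variance} give the stated bound. Finally,
$\pi^{\ast}\circ m^{-1}$ is uniformly continuous on the compact set
$m(\mathcal{Z})$, so $\omega(\delta)\to0$ as $\delta\to0$. The choice
$\delta=N^{-1/4}$ proves the convergence.
\end{proof}

\end{document}
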